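\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=0.95in,height=8.6in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\tP{\tilde{\mathbb{P}}}
\newcommand\tE{\tilde{\mathbb{E}}}
\newcommand\F{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cB{\mathcal{B}}
\newcommand\cK{\mathcal{K}}
\newcommand\cO{\mathcal{O}}
\newcommand\cT{\mathcal{T}}
\newcommand\fn{\mathfrak{n}}
\newcommand\hrho{\hat{\rho}}
\newcommand\hpi{\hat{\pi}}
\newcommand\hPhi{\hat{\Phi}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title[The Cost of Discrete Observations]{The Cost of Discrete Observations in Optimal Stopping Under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

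\begin{abstract}
We determine how much value is lost in a partially observed optimal stopping problem when the observation is read only every $\delta$ time units. State and observation are multi-dimensional diffusions with correlated noise. The coefficients and the reward are bounded and smooth in the hidden state, with bounded derivatives. For fixed exercise dates the loss is $O(\delta)$, and it is $O(\delta^2)$ if the noises are uncorrelated or the observation is scalar. These rates are the squares of the corresponding filtering errors, and they require no ellipticity, H\"ormander or margin condition. In every model satisfying an explicit commutator condition, a two-date problem gives a matching lower bound. For continuous exercise and a reward that is also $\mathcal{C}^2_b$ in all variables, the loss is $O(\delta\log(1/\delta))$. We also construct an example in which $N$ adaptively chosen linear measurements of the path still lose order $1/N$.
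\end{abstract}

\keywords{optimal stopping, nonlinear filtering, discrete observations, L\'evy area, lower bounds}

\maketitle

\section{Introduction}

Consider a hidden state $X$ in $\R^d$ and an observation process $Y$ in $\R^{d_Y}$ that solve
\begin{align}\label{eq:model}
\left\{\begin{aligned}
dX_t &= b(X_t)\,dt+\alpha(X_t)\,dU_t+\sigma(X_t)\,dW_t, & X_0&\sim\xi,\\
dY_t &= h(X_t)\,dt+dU_t, & Y_0&=0,
\end{aligned}\right.
\end{align}
where $X_0$ and the Wiener processes $U,W$ are independent. Fix exercise dates $0<t_1<\dots<t_M\le T$. A controller who watches $Y$ continuously can earn
\begin{align}\label{eq:problem}
V=\sup_\tau\E[g(\tau,X_\tau,Y_\tau)],
\end{align}
where $\tau$ runs over the stopping times of $Y$ with values in $\{t_1,\dots,t_M\}$. Suppose instead that she reads $Y$ only at the multiples of $\delta$, and that these include the exercise dates. She then has fewer stopping times, and we write $V^\delta$ for her value. We study the size of $V-V^\delta$.

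Ludkovski \cite{Ludkovski} solves \eqref{eq:problem} by combining a particle filter with regression Monte Carlo. His error analysis covers the particles, the basis functions and the simulated paths. He also proposes running the scheme on observations spaced $\delta$ apart \cite[Section 3.1]{Ludkovski}, but does not estimate the effect on the value. No refinement of the scheme can remove this effect, because any rule based on the samples earns at most $V^\delta$.

Three lines of earlier work bear on the question. The first is (A) \emph{strong approximation}. When $\alpha=0$, the filter can be recovered from the samples with error $O(\delta)$ \cite{Picard}. With correlated noise and $d_Y\ge2$ it depends on the L\'evy area of $Y$ \cite{CDFO}, which the samples determine only up to order $\sqrt\delta$ \cite{ClarkCameron}. This barrier persists for adaptive sampling \cite{MG} and for general linear measurements \cite{Dickinson}. Since the value is Lipschitz in the filter, this approach leads to the bounds $O(\delta)$ and $O(\sqrt\delta)$ for $V-V^\delta$.

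Second, (B) \emph{weak approximation} gives better rates for non-smooth functionals of a diffusion, under H\"ormander's condition \cite{BallyTalay} or a finite generation condition on the brackets \cite{Kusuoka,LyonsVictoir}. Such conditions are not available in general for the infinite-dimensional filtering equation. Third, (C) \emph{coupling} gives Wasserstein order one under a non-degeneracy assumption \cite{Davie}, and any order below one for smooth coefficients without it \cite{FlintLyons}. These schemes simulate artificial areas with the correct variance. Artificial noise tells a controller nothing about $X$.

One might expect the bounds in (A) to be sharp. Value functions have kinks, and a controller who is indifferent between two actions gains at first order from any information that breaks the tie. This is what happens with particle noise: Bayraktar et al.\ \cite[Proposition 3.1]{BEHZ} give a smooth partially observed control problem in which $n$ particles change the value by order $n^{-1/2}$.

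We show that sampling behaves differently. If the coefficients and the reward are bounded and smooth in $x$, with bounded derivatives, then
\begin{align}\label{eq:main}
0\le V-V^\delta\le
\begin{cases}
C\delta\,\bigl(1+\log(T/t_1)\bigr)&\text{in general},\\
C\delta^2/\sqrt{t_1}&\text{if $\alpha=0$ or $d_Y=1$},
\end{cases}
\end{align}
with $C$ independent of the exercise dates (Theorem \ref{thm:upper}). Nothing is assumed about the stopping boundary or the probability of near ties. The orders $\delta$ and $\delta^2/\sqrt{t_1}$ cannot be improved. Under an explicit commutator condition on the model, they are attained by two-date problems with $t_1$ small, and unevenly spaced deterministic samples do not help (Theorem \ref{thm:lower}). In one example we show that adaptive linear measurements do not help either, and that merely Lipschitz rewards bring back the order $\sqrt\delta$ (Theorem \ref{thm:example}).

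The upper bound is the harder part. We remove the information in one sampling interval at a time, and examine the change through windows of doubling length around that interval. On each window the filtering operator is close to a linear function of finitely many iterated integrals of $Y$. These have a smooth law however degenerate the model is, and the removal changes their law very little in total variation. The total variation distances grow as the window shrinks, but the Taylor remainders that multiply them decay faster.

\begin{rem}
Several ingredients are borrowed. Expansion in the truncated tensor algebra is the basis of \cite{Kusuoka,LyonsVictoir}. Replacing one increment at a time is Lindeberg's method. The localized integration by parts in Lemma \ref{lem:tv} follows \cite{BallyTalay}. Balancing an approximation error against the regularity of a simpler random variable is an idea from \cite{FournierPrintems,BallyCaramellino}. The model in Section \ref{sec:example} is a bounded version of the one in \cite{ClarkCameron}.
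\end{rem}

Section \ref{sec:setup} sets up the filter and its expansion. Section \ref{sec:lower} proves the lower bound and Section \ref{sec:errors} the upper bound. Section \ref{sec:example} contains the example, and Section \ref{sec:conclusion} lists what remains open.

\section{Optimization Problem}\label{sec:setup}

\subsection{Filtering Model}
The following assumptions hold throughout.

\begin{assume}\label{as:coef}
The coefficients $b,\alpha,\sigma,h$ are in $\mathcal{C}^\infty_b$, that is, they and all their derivatives are bounded.
\end{assume}

\begin{assume}\label{as:reward}
The reward $g$ is measurable and smooth in $x$, and $\sup_{t,x,y}|\partial_x^\gamma g(t,x,y)|<\infty$ for every multi-index $\gamma$, including $\gamma=0$.
\end{assume}

This is more smoothness in $x$ than \cite{Ludkovski} requires. On the other hand, $\alpha$ and $\sigma$ may degenerate, and $g$ need not be continuous in $(t,y)$. Constants $C$ depend on $T$, the dimensions and the bounds above. They do not depend on $\xi$, the sampling times or the exercise dates.

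We work under the usual reference measure $\tP$. Under it $Y$ is a Wiener process independent of $(X_0,W)$, and $dX=(b-\alpha h)\,dt+\alpha\,dY+\sigma\,dW$. Let $X^{s,x}$ be the flow of this equation and put
\[
\Lambda^{s,x}_t=\exp\Bigl(\int_s^t h(X^{s,x}_u)\cdot dY_u-\frac12\int_s^t|h(X^{s,x}_u)|^2du\Bigr),\qquad
\Phi_{[s,t]}f(x)=\tE\bigl[\Lambda^{s,x}_tf(X^{s,x}_t)\,\big|\,Y\bigr].
\]
The operator $\Phi_I$ depends only on the increments of $Y$ in $I$, and $\Phi_{[s,u]}=\Phi_{[s,t]}\Phi_{[t,u]}$. The unnormalized filter is $\rho_t=\xi\Phi_{[0,t]}$ and the filter is $\pi_t=\rho_t/\rho_t1$. The density of $\PP$ with respect to $\tP$ on $\F^Y_t$ is $\rho_t1$, which has bounded moments of all positive and negative orders.

Let $A$ be the generator of $X$ under $\PP$, let $\alpha_i$ be the $i$th column of $\alpha$, and set
\[
B_i=h_i+\alpha_i\cdot\nabla\quad(1\le i\le d_Y),\qquad B_0=A-\frac12\sum_{i\ge1}B_i^2 .
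\]
With $Y^0_t=t$, the Zakai equation reads $d\Phi_{[s,t]}f=\sum_{i\ge0}\Phi_{[s,t]}B_if\circ dY^i_t$. We treat both cases of \eqref{eq:main} together by defining
\[
r=3\ \text{ if $B_1,\dots,B_{d_Y}$ commute},\qquad r=2\ \text{ otherwise}.
\]
In particular $r=3$ if $\alpha=0$ or $d_Y=1$.

We call the intervals between sampling times \emph{cells}, and write $\Phi_k$ for the operator of the $k$th cell. Under $\tP$, the path $Y$ consists of the samples and of one Brownian bridge per cell, and these are independent. A hat denotes the $\tP$-average over the bridges. By independence, $\hPhi_I$ is the product of the $\hPhi_k$ over the cells of $I$. The sampled unnormalized filter is $\hrho_t=\xi\hPhi_{[0,t]}$. As an exception to the hat convention, we write $\hpi_t=\hrho_t/\hrho_t1$. This is the $\PP$-conditional law of $X_t$ given the samples up to time $t$.

\subsection{Snell Envelope}
For a finite measure $\nu$, let $V_i(\nu,y)$ be the value under continuous observation when $\rho_{t_i}=\nu$ and $Y_{t_i}=y$. Put $t_0=0$ and
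\[
G_i(\nu,y)=\nu\bigl(g(t_i,\cdot,y)\bigr),\qquad
q_i(\nu,y)=\tE\,V_{i+1}\bigl(\nu\Phi_{[t_i,t_{i+1}]},\,y+Y_{t_{i+1}}-Y_{t_i}\bigr).
\]
Dynamic programming gives $V_M=G_M$, $V_i=\max(G_i,q_i)$ for $1\le i<M$, and $V=q_0(\xi,0)$. The next lemma contains all that we use about the functions $V_i$.

\begin{lemma}\label{lem:value}
Each $V_i(\cdot,y)$ is a supremum of linear functionals. Moreover $V_i(\nu,y)=\psi_i(\nu\varphi,y)$, where $\varphi$ maps $\R^d$ into a separable Banach space $E$, and $\psi_i$ is measurable, $1$-Lipschitz in its first argument, and satisfies $\psi_i(0,y)=0$. The map $\varphi$ is in $\mathcal{C}^\infty_b$, with bounds independent of the exercise dates.
\end{lemma}

\begin{proof}
We have $V_i(\nu,y)=\sup_\tau\nu(f_{\tau,y})$, where $\tau$ runs over the $\{t_i,\dots,t_M\}$-valued stopping times of $(Y_t-Y_{t_i})_{t\ge t_i}$ and
\[
f_{\tau,y}(x)=\tE\bigl[\Lambda^{t_i,x}_\tau\, g(\tau,X^{t_i,x}_\tau,y+Y_\tau-Y_{t_i})\bigr].
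\]
We may restrict $\tau$ to a countable set that is dense for the distance $\tP(\tau\neq\tau')$. Since $\tau$ does not depend on $x$, the moment bounds for derivatives of stochastic flows \cite{Kunita} give $\|\partial^\gamma f_{\tau,y}\|_\infty\le c_\gamma$, uniformly in $\tau$, $y$ and the dates.

The set $\cK$ of all smooth functions obeying these bounds is compact and metrizable for locally uniform convergence of all derivatives. Take $E=C(\cK)$, $\varphi(x)(f)=f(x)$ and $\psi_i(v,y)=\sup_\tau v(f_{\tau,y})$.
\end{proof}

\subsection{Expansion of the Filter}
Consider the free associative algebra on $e_0,\dots,e_{d_Y}$, in which $e_0$ has degree two and the other generators have degree one. If $r=3$, impose also $e_ie_j=e_je_i$ for $i,j\ge1$. Discarding all degrees above $m$ leaves a finite-dimensional graded algebra $\cT_m$. We write $z_n$ for the part of $z\in\cT_m$ of degree $n$.

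Let $\cB$ be the linear map on $\cT_m$ that sends a word $e_{i_1}\cdots e_{i_n}$ of degree at most $m$ to $B_{i_1}\cdots B_{i_n}$. It is multiplicative except for the terms of total degree above $m$. The \emph{signature} $S_I\in\cT_m$ is the terminal value of the solution of $dS=\sum_{i\ge0}Se_i\circ dY^i$ on $I$, started from $1$. It is multiplicative over adjacent intervals, and its logarithm lies in the Lie algebra generated by the $e_i$; see \cite{LyonsVictoir}.

By the choice of $r$, the parts of $S_I$ of degree below $r$ depend only on the length of $I$ and the total increment of $Y$ over $I$.

A random variable is $\cO(\varepsilon)$ if its $L^p(\tP)$ norm is at most $C_p\varepsilon$ for every finite $p$. For a smooth random field $f$ with values in a separable Banach space, let
\[
\|f\|_{n,p}=\sup_x\max_{|\gamma|\le n}\|\partial^\gamma f(x)\|_{L^p(\tP)}.
\]
An operator $Q$ determined by the increments of $Y$ in $I$ is $\cO(\varepsilon)$ if for all $n,p$ there are $n',p',C$ such that $\|Qf\|_{n,p}\le C\varepsilon\|f\|_{n',p'}$ for all fields $f$ determined by the increments after $I$. These bounds multiply when operators of successive intervals are composed.

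\begin{lemma}\label{lem:taylor}
Let $m\ge0$ and let $I\subset[0,T]$ have length $\ell$. Then
\[
\Phi_I=\cO(1),\qquad \Phi_I-\cB(S_I)=\cO(\ell^{(m+1)/2}).
\]
If $I$ is a union of cells, the same holds for $\hPhi_I$ and $\hat S_I$.
\end{lemma}

\begin{proof}
Write $X,\Lambda$ for the flow across $I$ started at $x$. Uniformly in $x$, $\Lambda$ and its $x$-derivatives are $\cO(1)$, while $X-x$ and its $x$-derivatives are $\cO(\sqrt\ell)$. The field $f$ is independent of the flow. Hence a derivative of $f$, evaluated at a point determined by the flow, has $L^p$ norm bounded by the corresponding $\|f\|_{n,p}$. The first claim follows by the chain rule.

For the second, expand $f(X)$ about $x$ to order $m$, with the remainder in integral form. The remainder contains $m+1$ factors $X-x$, so it contributes $\cO(\ell^{(m+1)/2})$. What is left is the differential operator with scalar coefficients $(\Phi_Ip_{x,\beta})(x)$, where $p_{x,\beta}(z)=(z-x)^\beta/\beta!$ and $|\beta|\le m$.

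The operator $\cB(S_I)$ also has order at most $m$, and its coefficients are $(\cB(S_I)p_{x,\beta})(x)$. By the scalar stochastic Taylor formula \cite[Chapter 5]{KP}, applied to the Zakai equation, corresponding coefficients differ by finitely many iterated It\^o integrals of degree at least $m+1$. Their integrands are $\cO(1)$ together with all $x$-derivatives. This proves the second claim. Finally, averaging over bridges contracts every $L^p$ norm.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Fix $f\in\mathcal{C}^\infty_b$ with $|f|\le1$. Consider the problem with the two dates $t$ and $2t$, which pays $f(X_t)-\kappa(Y_t)$ at the first and nothing at the second. Let $Y$ be sampled at deterministic times $0<s_1<\dots<s_N=t$, not necessarily equally spaced. The value lost by sampling is
\[
D(\kappa)=\E\bigl(\pi_tf-\kappa(Y_t)\bigr)_+-\E\bigl(\hpi_tf-\kappa(Y_t)\bigr)_+ .
\]

\begin{thm}\label{thm:lower}
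Let $L=[B_i,B_j]$ for some $1\le i<j$ if $r=2$, and $L=[B_0,B_i]$ for some $i\ge1$ if $r=3$. Suppose that
\begin{align}\label{eq:bracket}
\xi(Lf)\neq\xi(f)\,\xi(L1).
\end{align}
There are $c,t_*>0$, depending on the model and $f$, such that for every $t\le t_*$ and all sampling times as above:
\begin{enumerate}
\item[(i)] the constant strikes $u$ satisfy $\int_{-1}^1D(u)\,du\ge c\,t^rN^{1-r}$;
\item[(ii)] some measurable strike with $|\kappa|\le3$ satisfies $D(\kappa)\ge c\,t^{r/2}N^{1-r}$.
\end{enumerate}
\end{thm}

Suppose that $X_0=x$ is known. Then \eqref{eq:bracket} holds for some $L$ and $f$ if two of the vector fields $\alpha_i$ have a nonzero Lie bracket at $x$. When $\alpha=0$, it holds for some $L$ and $f$ if $\sigma^T\nabla h_i(x)\ne0$ for some $i$.

\begin{proof}
Let $\delta_k$ be the length of the $k$th cell and $S_k$ its signature. Put $v=\sum_k\delta_k^r$, so that $v\ge t^rN^{1-r}$.

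The map $\cB$ sends the degree $r$ part of $S_k-\hat S_k$ to $\sum_a\eta_{k,a}L_a$, where $L_a$ runs over the commutators in the statement and $\eta_{k,a}$ is the corresponding area on the cell. This is the L\'evy area of $(Y^i,Y^j)$ if $r=2$, and of $(Y^0,Y^i)$ if $r=3$. Under $\tP$ these areas have mean zero given the $\sigma$-field $\cG$ of the samples. They are uncorrelated, with variances $c_r\delta_k^r$, where $c_2=1/4$ and $c_3=1/12$. Let $\eta_k$ be the area that belongs to $L$. The sum $H=\sum_k\eta_k$ lies in a Wiener chaos of order at most two, so $H=\cO(\sqrt v)$.

Apply Lemma \ref{lem:taylor} with $m=r$ on the $k$th cell, and with $m=0$ on each side of it. For $\phi\in\{f,1\}$ this gives
\[
\tE[\eta_k\,\rho_t\phi\,|\,\cG]=\sum_a\tE[\eta_k\eta_{k,a}\,|\,\cG]\,\xi(L_a\phi)+\cO(\delta_k^r\sqrt t),
\qquad \hrho_t\phi=\xi\phi+\cO(\sqrt t).
\]
Summing over $k$, we obtain
\begin{align}\label{eq:test}
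\E\bigl[(\pi_tf-\hpi_tf)(\hrho_t1)H\bigr]
=\tE\bigl[(\rho_tf\,\hrho_t1-\hrho_tf\,\rho_t1)H\bigr]
=v\,\Bigl(c_r\bigl(\xi(Lf)-\xi(f)\xi(L1)\bigr)+O(\sqrt t)\Bigr).
\end{align}
By \eqref{eq:bracket}, this has modulus at least $cv$ when $t\le t_*$ and $t_*$ is small.

Next let $|\kappa_0|\le1$, and put $R=\pi_tf-\kappa_0(Y_t)$ and $R'=\E[R\,|\,\cG]=\hpi_tf-\kappa_0(Y_t)$. Suppose that $\|R\|_{L^6(\PP)}\le Cs$ for some $s>0$. The function $\omega(u)=(s^2+u^2)^{1/2}$ has $\omega''=s^2/\omega^3$ and $\int\omega''=2$. By Taylor's formula,
\[
\int_\R D(\kappa_0+u)\,\omega''(u)\,du=\E\,\omega(R)-\E\,\omega(R')\ge\frac12\E\bigl[(R-R')^2w\bigr],
\qquad w=\frac{s^2}{(s^2+R^2+R'^2)^{3/2}} .
\]
H\"older's inequality gives $\E[(\hrho_t1)^2H^2/w]\le Cvs$. Applying the Cauchy--Schwarz inequality to \eqref{eq:test}, we conclude that
\begin{align}\label{eq:average}
\int_\R D(\kappa_0+u)\,\omega''(u)\,du\ge c\,v/s .
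\end{align}

For (i), take $\kappa_0=0$ and $s=1$. Then $\omega''\le1$, and $D(u)=0$ for $|u|>1$.

For (ii), take $\kappa_0(Y_t)=\E[f(X_t)\,|\,Y_t]$. With $\bar\rho=\tE[\rho_t\,|\,Y_t]$ we have
\[
R=\frac{(\rho_t-\bar\rho)f-\kappa_0(Y_t)\,(\rho_t-\bar\rho)1}{\rho_t1}.
\]
Lemma \ref{lem:taylor} with $m=r-1$ shows that $R=\cO(t^{r/2})$, so we may take $s=t^{r/2}$. Since $D(\kappa_0+u)=0$ for $|u|>2$, claim (ii) follows from \eqref{eq:average}.
\end{proof}

\begin{rem}
The integral in (i) equals $\frac12\E(\pi_tf-\hpi_tf)^2$. Under \eqref{eq:bracket}, and for fixed $t\le t_*$, the root mean square error of the sampled filter is therefore at least of order $\delta^{(r-1)/2}$. The bound \eqref{eq:main} is of the order of its square.
\end{rem}

\section{Error Analysis}\label{sec:errors}

From now on all cells have length $\delta$, and $m=2r$. The averaged signature $\hat S_k$ of a cell need not be the exponential of a Lie element, so products containing it cannot be compared with true signatures in total variation. We replace it by
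\[
\Gamma_k=\exp\bigl(\tE[\log S_k\,|\,Y_{k\delta}-Y_{(k-1)\delta}]\bigr),
\]
and write $\Gamma_I$ for the ordered product of the $\Gamma_k$ over the cells of $I$.

\begin{lemma}\label{lem:gamma}
Let $I$ consist of $K$ cells and have length $\ell=K\delta\le T$.
\begin{enumerate}
\item[(a)] $S_k$ and $\Gamma_k$ agree in degrees below $r$. Moreover $S_k-\Gamma_k=\cO(\delta^{r/2})$ and $\hat S_k-\Gamma_k=\cO(\delta^r)$.
\item[(b)] An ordered product over the cells of $I$, with $k$th factor $S_k$, $\hat S_k$ or $\Gamma_k$, has degree $n$ part $\cO(\ell^{n/2})$.
\item[(c)] $\hPhi_I-\cB(\Gamma_I)=\cO(\ell^{r+1/2}+K\delta^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $\zeta=\log S_k-\log\Gamma_k$ has no part of degree below $r$, so it is $\cO(\delta^{r/2})$ by Brownian scaling. It has mean zero given the samples. Since $\exp$ is a polynomial on $\cT_m$, expanding $S_k=\exp(\log\Gamma_k+\zeta)$ to first order in $\zeta$ proves (a).

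In (b) we may scale to $\ell=1$. The factors are independent and equal to $1+\cO(K^{-1/2})$, and their means are $1+O(K^{-1})$. Burkholder's inequality and the discrete Gronwall lemma then bound all moments of the product.

Changing one factor at a time, (a) and (b) give $\hat S_I-\Gamma_I=\cO(K\delta^r)$. Together with Lemma \ref{lem:taylor}, this proves (c).
\end{proof}

The next lemma concerns Brownian motion alone. Put $|z|_\ell=\sum_{n=0}^m\ell^{-n/2}|z_n|$.

\begin{lemma}\label{lem:tv}
Let $\Sigma_k=\Gamma_1\cdots\Gamma_kS_{k+1}\cdots S_K$ and $\ell=K\delta$. If $f$ is measurable and $|f(z)|\le|z|_\ell$, then
\[
\bigl|\tE f(\Sigma_{k-1})-\tE f(\Sigma_k)\bigr|\le CK^{-r},\qquad 1\le k\le K.
\]
\end{lemma}

\begin{proof}
By scaling, take $\ell=1$. Let $\fn$ be the ideal generated by $e_1,\dots,e_{d_Y}$ in the Lie algebra generated by all the $e_i$. The Campbell--Hausdorff formula shows that $Z_k=\log(e^{-e_0}\Sigma_k)$ lies in $\fn$. Since $\Sigma_k$ is a polynomial in $Z_k$, it suffices to bound $\tE f(Z_{k-1})-\tE f(Z_k)$ for functions on $\fn$ with $|f(z)|\le(1+|z|)^m$. By approximation we may assume that $f$ is smooth with compact support.

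\emph{Step 1: sizes.} Let $\cG_k$ be generated by the samples and by the bridges of the cells after the $k$th. These $\sigma$-fields decrease, and $Z_k$ is $\cG_k$-measurable. Put $R_k=Z_{k-1}-Z_k$ and $\bar R_k=\tE[R_k\,|\,\cG_k]$. Expand $Z_{k-1}$, as a polynomial in its $k$th factor, about $\Gamma_k$. The coefficients are $\cG_k$-measurable, so Lemma \ref{lem:gamma} gives
\begin{align}\label{eq:sizes}
R_k=\cO(K^{-r/2}),\qquad \bar R_k=\cO(K^{-r}).
\end{align}
The variables $R_k-\bar R_k$ are orthogonal. Hence $\|Z_k-Z_0\|_2\le CK^{(1-r)/2}+CK^{1-r}\le CK^{-1/2}$.

All these variables lie in the sum of the Wiener chaoses of order at most $m$. On that space every Malliavin--Sobolev norm is bounded by a multiple of the $L^2$ norm \cite{Nualart}. Our estimates therefore hold in all of these norms.

\emph{Step 2: non-degeneracy.} The process $N_t=e^{-te_0}S_{[0,t]}$ lives in the group $\exp\fn$ and solves
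\[
dN=(Ne_0-e_0N)\,dt+\sum_{i\ge1}Ne_i\circ dY^i .
\]
For $a,a'\in\fn$, the bracket of the vector fields $Na$ and $Na'$ is $N[a,a']$. The bracket of the drift with $Na$ is $N[e_0,a]$. So the parabolic H\"ormander condition holds. In logarithmic coordinates the system is polynomial and triangular, so the solution, its derivatives in the initial point and its inverse Jacobian have all moments. Under these conditions the Malliavin covariance matrix has an inverse with all moments \cite[Section 4]{Hairer}. Thus the determinant $\Delta$ of the Malliavin matrix of $Z_0=\log N_1$ has all negative moments. It does not depend on $K$.

Fix $k$. For $\theta\in[0,1]$ let $Z^\theta=Z_k+\theta R_k$, and let $\Delta^\theta$ be its Malliavin determinant. By Step 1, $\Delta^\theta-\Delta=\cO(K^{-1/2})$, so $\tP(\Delta^\theta<\Delta/2)\le C_pK^{-p}$ for every $p$. Consequently, for each fixed $c>0$ and every $p$,
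\begin{align}\label{eq:det}
\tP(\Delta^\theta\le2/K)\le C_pK^{-p},\qquad
\tE\bigl[(\Delta^\theta)^{-p}1_{\{\Delta^\theta\ge c/K\}}\bigr]\le C_{p,c}.
\end{align}

Let $\chi^\theta=\vartheta(K\Delta^\theta)$, where $\vartheta$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. By \eqref{eq:det}, the variables $1-\chi^\theta$, $\partial_\theta\chi^\theta$ and $\partial^2_\theta\chi^\theta$ are $O(K^{-p})$ in every Sobolev norm, for every $p$.

Suppose that a smooth Wiener functional $H$ vanishes on $\{\Delta^\theta<1/K\}$. In the integration by parts formula \cite[Proposition 2.1.4]{Nualart} we may then replace $1/\Delta^\theta$ by $\vartheta(4K\Delta^\theta)/\Delta^\theta$, whose Sobolev norms are bounded by \eqref{eq:det}. For some fixed $p$ this gives
\begin{align}\label{eq:ibp}
\bigl|\tE[\partial^\gamma f(Z^\theta)H]\bigr|\le C\|H\|_{\mathbb{D}^{2,p}},\qquad|\gamma|\le2 .
\end{align}

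\emph{Step 3: interpolation.} Put $u(\theta)=\tE[f(Z^\theta)\chi^\theta]$. Up to errors $O(K^{-r})$, we have $u(0)=\tE f(Z_k)$ and $u(1)=\tE f(Z_{k-1})$. By \eqref{eq:ibp}, the terms of $u'$ and $u''$ in which $\chi^\theta$ is differentiated are also $O(K^{-r})$.

The $\sigma$-field $\cG_k$ is generated by a closed subspace of the Gaussian space of $Y$. Hence the Malliavin matrix of $Z_k$, and with it $\chi^0$, is $\cG_k$-measurable. It follows that
\begin{align*}
u'(0)&=\tE\bigl[\nabla f(Z_k)\cdot\bar R_k\,\chi^0\bigr]+O(K^{-r}),\\
u''(\theta)&=\tE\bigl[\nabla^2f(Z^\theta)(R_k,R_k)\,\chi^\theta\bigr]+O(K^{-r}).
\end{align*}
Both are $O(K^{-r})$ by \eqref{eq:sizes} and \eqref{eq:ibp}, uniformly in $\theta$. Therefore $|u(1)-u(0)|\le CK^{-r}$.
\end{proof}

We can now bound the effect of a single bridge on the filter. For $t=K\delta$ and $0\le k\le K$, let
\[
\rho^k_t=\xi\,\hPhi_1\cdots\hPhi_k\,\Phi_{k+1}\cdots\Phi_K .
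\]
Thus $\rho^0_t=\rho_t$ and $\rho^K_t=\hrho_t$.

\begin{prop}\label{prop:cell}
Let $E$ be a separable Banach space and $\varphi\in\mathcal{C}^\infty_b(\R^d;E)$. Let $\psi(v,y)$ be measurable and $1$-Lipschitz in $v\in E$, with $\psi(0,y)=0$. For $t=K\delta\le T$ and $1\le k\le K$,
\[
\bigl|\tE\,\psi(\rho^{k-1}_t\varphi,Y_t)-\tE\,\psi(\rho^k_t\varphi,Y_t)\bigr|\le C\,\delta^r\,t^{-r/2}.
\]
The constant depends on the bounds for $\varphi$ and its derivatives, but not on $\psi$ or $E$.
\end{prop}

\begin{proof}
Choose intervals $I_0\subset I_1\subset\dots\subset I_J=[0,t]$, where $I_0$ is the $k$th cell and $I_j$ consists of $K_j=\min(2^j,K)$ cells. Put $\ell_j=K_j\delta$. Let $P_j$ be the product of the $\hPhi_i$ over the cells before $I_j$, and $Q_j$ the product of the $\Phi_i$ over the cells of $[0,t]$ after $I_j$.

For $n\in\{k-1,k\}$, let $\Sigma^n_j$ be the ordered product over the cells of $I_j$ with factors $\Gamma_i$ for $i\le n$ and $S_i$ for $i>n$. Define
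\[
a^n_j=\tE\,\psi\bigl(\xi P_j\,\cB(\Sigma^n_j)\,Q_j\varphi,\,Y_t\bigr).
\]
Applying Lemma \ref{lem:taylor} (for $n=k-1$) or Lemma \ref{lem:gamma}(c) (for $n=k$) to the cell $I_0$ gives
\begin{align}\label{eq:telescope}
\tE\,\psi(\rho^n_t\varphi,Y_t)=a^n_0+O(\delta^r)=\sum_{j<J}(a^n_j-a^n_{j+1})+a^n_J+O(\delta^r).
\end{align}
We compare the two values of $n$ term by term.

Let $j<J$. Let $I^-$ and $I^+$ be the parts of $I_{j+1}$ before and after $I_j$. Each has length at most $\ell_j$, and either may be empty. Then
\[
P_j=P_{j+1}\hPhi_{I^-},\qquad Q_j=\Phi_{I^+}Q_{j+1},\qquad \Sigma^n_{j+1}=\Gamma_{I^-}\Sigma^n_jS_{I^+}.
\]
Also $Y_t=(\Sigma^n_j)_1+Y'$, where $Y'$ is the increment of $Y$ over $[0,t]\setminus I_j$. Since $\Sigma^n_j$ is independent of the increments outside $I_j$, we have $a^n_j-a^n_{j+1}=\tE f_j(\Sigma^n_j)$, where
\begin{align*}
f_j(z)=\tE\Bigl[&\psi\bigl(\xi P_{j+1}\hPhi_{I^-}\cB(z)\Phi_{I^+}Q_{j+1}\varphi,\,z_1+Y'\bigr)\\
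&-\psi\bigl(\xi P_{j+1}\cB(\Gamma_{I^-}zS_{I^+})Q_{j+1}\varphi,\,z_1+Y'\bigr)\Bigr].
\end{align*}
The function $f_j$ is the same for both values of $n$.

To bound it, replace $\hPhi_{I^-}$ by $\cB(\Gamma_{I^-})$ using Lemma \ref{lem:gamma}(c), and $\Phi_{I^+}$ by $\cB(S_{I^+})$ using Lemma \ref{lem:taylor}. The remaining difference
\[
\cB(\Gamma_{I^-})\cB(z)\cB(S_{I^+})-\cB(\Gamma_{I^-}zS_{I^+})
\]
consists of terms of total degree at least $2r+1$. By Lemma \ref{lem:gamma}(b) it is $\cO(\ell_j^{r+1/2}|z|_{\ell_j})$. As $\psi$ is Lipschitz,
\[
|f_j(z)|\le C\bigl(\ell_j^{r+1/2}+K_j\delta^r\bigr)|z|_{\ell_j}.
\]
Lemma \ref{lem:tv}, applied on $I_j$, now yields
\[
\bigl|\tE f_j(\Sigma^{k-1}_j)-\tE f_j(\Sigma^k_j)\bigr|
\le CK_j^{-r}\bigl(\ell_j^{r+1/2}+K_j\delta^r\bigr)=C\delta^r\bigl(\ell_j^{1/2}+K_j^{1-r}\bigr).
\]
Both series on the right are geometric, so the sum over $j<J$ is at most $C\delta^r$.

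For the last term of \eqref{eq:telescope}, let $z_{<r}$ be the part of $z$ of degree below $r$, and put
\[
f_J(z)=\psi\bigl(\xi\cB(z)\varphi,z_1\bigr)-\psi\bigl(\xi\cB(z_{<r})\varphi,z_1\bigr).
\]
Then $|f_J(z)|\le Ct^{r/2}|z|_t$. By Lemma \ref{lem:gamma}(a), the subtracted term takes the same value at $\Sigma^{k-1}_J$ and at $\Sigma^k_J$. Lemma \ref{lem:tv} therefore gives $|a^{k-1}_J-a^k_J|\le CK^{-r}t^{r/2}=C\delta^rt^{-r/2}$. Since $t\le T$, this bound absorbs the others.
\end{proof}

Let $\hat\tau$ be the first date $t_i$, $1\le i<M$, at which $G_i(\hrho_{t_i},Y_{t_i})\ge q_i(\hrho_{t_i},Y_{t_i})$, and let $\hat\tau=t_M$ if there is none. This rule applies the stopping regions of the continuously observed problem to the sampled filter.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{as:coef} and \ref{as:reward}, for all $\delta$ and all exercise dates $0<t_1<\dots<t_M\le T$ that are multiples of $\delta$,
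\[
0\le V-V^\delta\le V-\E[g(\hat\tau,X_{\hat\tau},Y_{\hat\tau})]\le
\begin{cases}
C\delta\,\bigl(1+\log(T/t_1)\bigr)&\text{if }r=2,\\
C\delta^2/\sqrt{t_1}&\text{if }r=3.
\end{cases}
\]
\end{thm}

\begin{proof}
Only the last inequality needs proof. Let $\F^\delta_t$ be generated by the samples up to time $t$, and put
\[
J_i=q_{i-1}(\hrho_{t_{i-1}},Y_{t_{i-1}})-\tE\bigl[V_i(\hrho_{t_i},Y_{t_i})\,\big|\,\F^\delta_{t_{i-1}}\bigr].
\]
The measure $\hrho_{t_i}$ is the conditional mean of $\hrho_{t_{i-1}}\Phi_{[t_{i-1},t_i]}$ given $\F^\delta_{t_i}$, and $V_i(\cdot,y)$ is a supremum of linear functionals. Hence $J_i\ge0$.

Along the sampled filter we have $V_i=q_i$ before $\hat\tau$ and $V_i=G_i$ at $\hat\tau$. Telescoping gives
\[
V-\E[g(\hat\tau,X_{\hat\tau},Y_{\hat\tau})]=\sum_{i=1}^M\tE\bigl[1_{\{\hat\tau>t_{i-1}\}}J_i\bigr]\le\sum_{i=1}^M\tE J_i .
\]
The right side no longer involves the stopping rule, so we may use Proposition \ref{prop:cell} on the whole of $[0,t_i]$. With $k_i=t_i/\delta$, that proposition and Lemma \ref{lem:value} give
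\[
\tE J_i=\tE V_i(\rho^{k_{i-1}}_{t_i},Y_{t_i})-\tE V_i(\rho^{k_i}_{t_i},Y_{t_i})\le C\delta^{r-1}(t_i-t_{i-1})\,t_i^{-r/2}.
\]
It remains to note that $\sum_i(t_i-t_{i-1})t_i^{-r/2}\le t_1^{1-r/2}+\int_{t_1}^Tt^{-r/2}dt$.
\end{proof}

\subsection{Convergence}
Assume \eqref{eq:bracket} and take $t=t_1\le t_*$ and $N=t_1/\delta$ in Theorem \ref{thm:lower}(ii). The resulting loss is at least $c\,\delta^{r-1}t_1^{1-r/2}$, for rewards that satisfy Assumption \ref{as:reward} with uniform bounds. So Theorem \ref{thm:upper} is sharp in both $\delta$ and $t_1$ when $r=3$, and sharp apart from the factor $1+\log(T/t_1)$ when $r=2$.

The order in $\delta$ is also attained by a single smooth reward. Fix $t\le t_*$ and let $\delta=t/N$. By Theorem \ref{thm:upper}, $\delta^{1-r}D(u)$ is bounded uniformly in $N$ and $u\in[-1,1]$. Theorem \ref{thm:lower}(i) and the reverse Fatou lemma then give
\[
0<\limsup_{N\to\infty}\delta^{1-r}D(u)<\infty
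\]
for a set of constant strikes $u$ of positive Lebesgue measure.

Finally, suppose that exercise is allowed at all times in $[0,T]$, and that in addition $g\in\mathcal{C}^2_b$ jointly in $(t,x,y)$, as in \cite{Ludkovski}. Let $T/\delta$ be an integer. By It\^o's formula, rounding a stopping time up to a positive multiple of $\delta$ costs at most $C\delta$. Theorem \ref{thm:upper} with $t_1=\delta$ then bounds the total loss by $C\delta(1+\log(T/\delta))$, and by $C\delta$ if $r=3$.

\section{An Example with Adaptive Measurements}\label{sec:example}

A controller might try to beat Theorem \ref{thm:lower} by recording time averages or Fourier coefficients of $Y$, and by choosing each measurement in the light of the earlier ones. We show that this can fail. Let $d=d_Y=2$, $b=h=\sigma=0$ and $X_0=0$. Let $\alpha(x)=\mathrm{diag}(1,a(x_1))$, where $a\in\mathcal{C}^\infty_b$, $a\ge1$, and $a(u)=3+u$ for $|u|\le1$. Then $r=2$, and the second coordinate of $X_1$ is
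\[
F=\int_0^1a(Y^1_t)\,dY^2_t .
\]
The controller receives $\phi(F)$ if she stops at time $1$, and nothing if she waits until time $2$. Before deciding, she may evaluate $N$ continuous linear functionals of the path $(Y_t)_{t\le1}$. Each may be chosen measurably from the earlier outcomes and an independent random seed. Her loss is measured against the value $\E\,\phi(F)_+$ under continuous observation.

\begin{thm}\label{thm:example}
There are $c,c_0>0$ such that, for all $N\ge1$, every such procedure loses at least
\begin{enumerate}
\item[(i)] $c/N$ for the fixed reward $\phi=\tanh$;
\item[(ii)] $cN^{-\beta/2}$ for the reward $\phi(x)=\varepsilon^{\beta/2}\sin(x/\sqrt\varepsilon)$, where $\varepsilon=c_0/N$ and $0<\beta\le2$.
\end{enumerate}
\end{thm}

By (i) and Theorem \ref{thm:upper}, equally spaced samples are optimal here up to a constant factor. The rewards in (ii) are bounded in $\mathcal{C}^\beta$ uniformly in $N$. So the constant in Theorem \ref{thm:upper} cannot be controlled by fewer than two derivatives of the reward, and over Lipschitz rewards the worst loss is at least of order $\sqrt\delta$.

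\begin{proof}
Write the $n$th functional as $\int u^1_n\,dY^1+\int u^2_n\,dY^2$. Let $\cH_n$ be generated by the seed and by both summands of each of the first $n$ functionals. Let $\Pi^i_n$ be the projection in $L^2[0,1]$ onto the span of $u^i_1,\dots,u^i_n$. By induction on $n$, given $\cH_n$ the noises $dY^1$ and $dY^2$ are independent and Gaussian, with covariances $1-\Pi^1_n$ and $1-\Pi^2_n$. Given $\cH_n$ and the whole of $Y^1$, the variable $F$ is therefore Gaussian with variance
\[
v_n=\|(1-\Pi^2_n)\,a(Y^1)\|^2 .
\]

We first show that $v_N$ is rarely small. On $\Omega_0=\{\sup_{t\le1}|Y^1_t|\le1\}$ we have $a(Y^1)=3+Y^1$. Let $\mathcal{V}$ be the integration operator on $L^2[0,1]$, whose $n$th singular value is $1/(\pi(n-\frac12))$. Given $\cH_N$, the vector $(1-\Pi^2_N)(3+Y^1)$ is Gaussian with covariance $\mathcal{U}\mathcal{U}^*$, where
\[
\mathcal{U}=(1-\Pi^2_N)\,\mathcal{V}\,(1-\Pi^1_N).
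\]
Since $\mathcal{U}-\mathcal{V}$ has rank at most $2N$, the first $N$ singular values of $\mathcal{U}$ are at least $1/(3\pi N)$. Choose $c_0=e^{-3}/(9\pi^2)$ and $\varepsilon=c_0/N$. Anderson's inequality and the bound $\PP(\chi^2_N\le uN)\le(eu)^{N/2}$ give
\begin{align}\label{eq:small}
\PP(\Omega_0,\,v_N<\varepsilon)\le\PP(\chi_N^2\le e^{-3}N)\le e^{-N}.
\end{align}

The sequence $v_n$ decreases from $v_0\ge1$, and $v_{n+1}$ is measurable for $\cH_n\vee\sigma(Y^1)$. Hence the last $n\le N$ with $v_n\ge\varepsilon$ is a stopping time of this filtration. Let $\cH$ be the $\sigma$-field at that time. Given $\cH$, the variable $F$ is Gaussian with variance at least $\varepsilon$. On an extended space we can therefore write
\[
F=F'+\sqrt\varepsilon\,\mathcal{N},
\]
where $\mathcal{N}$ is standard normal and independent of $(\cH,F')$.

Given $Y^1$ alone, $F$ is centered Gaussian with variance $v_0$. By characteristic functions, $F'$ is then centered Gaussian with variance $v_0-\varepsilon$, which is at most $16$ on $\Omega_0$. Put $\Omega_1=\Omega_0\cap\{v_N\ge\varepsilon\}\in\cH$. By \eqref{eq:small},
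\[
\PP(\Omega_1)\ge\PP(\Omega_0)-e^{-N},\qquad \PP(\Omega_1,\,|F'|\le\sqrt\varepsilon)\ge c\sqrt\varepsilon-e^{-N}.
\]

The loss is the mean of the nonnegative variable that equals $\phi(F)_-$ if the controller stops and $\phi(F)_+$ if she waits. On $\Omega_1$ her decision is determined by $\cH$. So the loss is at least
\[
\E\Bigl[1_{\Om@ga}\min\bigl(\E[\phi(F)_+\,|\,F'],\ \E[\phi(F)_-\,|\,F']\bigr)\Bigr].
\]
In case (i) the minimum is at least $\tanh(\sqrt\varepsilon)\,\PP(\mathcal{N}\ge2)$ when $|F'|\le\sqrt\varepsilon$. In case (ii) it is at least $\varepsilon^{\beta/2}\min_u\E(\sin(u+\mathcal{N}))_+$ for every value of $F'$. This proves both claims for large $N$.

For the remaining finitely many $N$, the same argument applies with $\varepsilon$ in the decomposition of $F$ replaced by $c_0/N_0$ for one large $N_0$, since additional measurements can only reduce the loss. The lower bound is then positive, because $\phi$ takes both signs, and in case (ii) it is uniform in $\beta$.
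\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{as:coef} and \ref{as:reward}, and for fixed exercise dates, sampling at step $\delta$ costs at most order $\delta$ in value, or $\delta^2$ in the commuting case. Under \eqref{eq:bracket}, no method that uses only the samples can guarantee a better order. This is the limit to which the discretely observed version of the scheme in \cite{Ludkovski} can be improved by adding particles, paths or basis functions.

Three points remain open. First, we do not know whether the factor $\log(T/t_1)$ is needed. It is constant for fixed dates, but for continuous exercise with $r=2$ we obtain only $O(\delta\log(1/\delta))$. Second, we have not found the least smoothness that gives \eqref{eq:main}, although Theorem \ref{thm:example} shows that at least two derivatives of the reward are needed when $\sigma$ may degenerate. Third, Theorem \ref{thm:upper} concerns the exact sampled filter $\hrho$, which a particle method targets if each particle draws its own bridges between the samples. It makes no claim about the frozen-coefficient weights proposed in \cite[Section 3.1]{Ludkovski}.

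\end{document}

Erratum: in the last display of the proof of Theorem 3, `1_{\Om@ga}` should read `1_{\Omega_1}`.
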